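# Sampling Constrained Asynchronous Relaying: How a Network Should Sleep

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that waits for a $B$-bit message on one noisy link can sleep almost all the time. Chandar and Tchamkerten showed that sampling a fraction $\omega(1/B)$ of the outputs is enough. We treat the case where the message must cross a network whose relays also sleep. The network is any directed graph with one source, one destination and a common clock. Its links are independent copies of a discrete memoryless channel with positive transition probabilities, and link $e$ may be sampled at mean rate $\rho_e$.

We show that the delay caused by sleeping is governed by a convex flow problem. Let $T_\ell$ be the least $T$ for which some unit flow $f$ on paths of at most $\ell$ hops satisfies $\sum_e f_e\exp(-D_\star\rho_eT/f_e)\le\varepsilon$, where $D_\star$ is a divergence of the channel. For small error probability $\varepsilon$ and large timing uncertainty $A$, the minimum delay is of order $\min_\ell(\ell+T_\ell)+B+\ln(A/\varepsilon)$. The constants depend only on the channel and on the in-degree of the destination. When sleeping dominates the delay and nodes transmit much less often than they listen, the flow problem gives the exact leading term. The results extend to a model of radio networks with collisions.

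## I. Introduction

A sensor network spends most of its life waiting. Its nodes save energy by not listening, yet a rare alarm must reach the sink quickly, often over many noisy hops.

For one link this tension was resolved in [1]. There, $B$ bits arrive at a time that is uniform over $A=2^{\beta B}$ instants, and the receiver chooses adaptively which outputs to sample. Any sampling rate $\omega(1/B)$ performs as well as full sampling, while a rate $o(1/B)$ makes reliable communication with linear delay impossible. The receiver of [1] confirms a suspected message through longer and longer tests before it acts.

A relay cannot afford such patience. If each of $L$ relays confirms and decodes before forwarding, the delay is of order $L(B+\ln A)$. If relays forward at once, noise wakes their neighbors, and false alarms may spread until nobody sleeps. A network also has options that a link lacks. It can alternate between routes, flood several of them, combine weak evidence, or use feedback. It is therefore unclear which property of the graph determines how much its nodes must listen.

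This paper identifies that property. For channels with positive transition probabilities, small error probability and large timing uncertainty, we prove the following.

1. One convex flow problem determines the minimum delay at all sampling rates, up to a factor that depends only on the channel and on the in-degree of the destination.
2. When sleeping is the main cause of delay and transmissions are rare compared with samples, the same problem gives the delay up to a factor $1+o(1)$. This holds uniformly over networks of every size.
3. Both bounds are attained by keeping a single route on duty at a time. Along that route a wake-up signal travels at constant speed, while false alarms add only an arbitrarily small fraction to the listening cost.

For example, consider a line of $L$ hops with sampling rate $\rho$ on each link. Sleeping causes a total delay of about $\ln(L/\varepsilon)/(D_\star\rho)$, which is only logarithmic in the number of hops. Widening the line logarithmically away from its ends removes even this dependence on $L$.

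### Related works

The asynchronous model comes from [2], and its capacity per unit cost was found in [3]. Sampling constraints were introduced in [4], sharpened in [1], and studied at finite blocklength in [5]. These sampling results concern one link. In [6] the transmit energy of an asynchronous two-relay network is bounded, with receivers that always listen.

For synchronous relays that always listen, Rajagopalan and Schulman [7] showed, using the tree codes of [8], that information can cross a noisy line at constant speed. Ling and Scarlett [9] gave a simple hierarchical scheme, and [10] is a recent study of the optimal speed. Max-flow bounds on error exponents of fixed synchronous networks appear in [11]. Our data phase is the line case of [7], and our wake-up phase builds on the hierarchy of [9]. Staggered wake-up schedules [12] and the sharing of load between routes [13] are established ideas in networking.

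Our converse draws a cut from the level sets of an optimal dual distance, as in the usual duality proof of the max-flow min-cut theorem. The way these cuts are combined is inspired by random covering [14] and by size-biasing [15]. We know of no earlier matching bounds for sampling constrained relaying over noisy networks.

### Paper organization

Section II gives the model and the main result, Theorem 1. Section III states two auxiliary results for a line of relays. Section IV proves these first and then proves the results of Section II.

## II. Main result: the sampling rates required in an asynchronous network

Logarithms are natural. Let $Q$ be a discrete memoryless channel with finite alphabets and an idle input $\star$. Write $Q_x=Q(\cdot|x)$, and assume $q_{\min}=\min_{x,y}Q(y|x)>0$. Define
$$D_\star=\max_xD(Q_\star\|Q_x),\qquad \bar D=\max_{x,x'}D(Q_{x'}\|Q_x).$$
We assume $D_\star>0$, since otherwise the channel is useless.

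A network is a finite directed graph $(V,E)$ with a source $s$ and a destination $z\ne s$ reachable from $s$. Cycles and parallel links are allowed. Each link is an independent copy of $Q$.

A message $m\in\{1,\dots,2^B\}$, with $B\ge0$, arrives at the source at a time $\nu$ uniform on $\{1,\dots,A\}$. At each step $t=1,2,\dots$, every node chooses an input for each outgoing link and decides which incoming links to sample. These choices may depend on $t$, on the node's earlier samples, and on a random seed shared by all nodes. From step $\nu$ on, the source may also use $(\nu,m)$. The destination stops at a time $\tau$ and declares $\hat m$, based on the seed and its samples up to and including step $\tau$. Such a set of rules is a *protocol*. We write $\mathbb P_m$ for its law when the message is $m$, and $\mathbb P_\infty$ for its law when no message ever arrives.

**Definition 1 (Delay and error).** A protocol has delay $d$ and error $\varepsilon$ if, for every $m$,
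$$\mathbb P_m(\nu\le\tau\le\nu+d-1,\ \hat m=m)\ge1-\varepsilon .$$

**Definition 2 (Sampling rates).** A protocol has sampling rates $\rho_e\in(0,1]$ if, under $\mathbb P_\infty$, each link $e$ is sampled at most $\rho_eA$ times on average during steps $1,\dots,A$. It is *$\gamma$-quiet* if each link $e$ also carries at most $\gamma\rho_eA$ non-idle symbols on average during these steps. The value $\gamma=\infty$ imposes no constraint on transmissions.

Sampling is measured here in the mean, whereas [1] measures it in probability. Quietness matters for the exact constant because a node could send a "keep sleeping" symbol that is easier to recognize than silence. To account for this, let
$$D_\gamma=D_\star+\min\{\gamma,1\}(\bar D-D_\star).$$

**Definition 3 (Wake-up time).** Let $\mathcal P_\ell$ be the set of simple paths from $s$ to $z$ with at most $\ell$ links. An *$\ell$-flow* is a vector $f_e=\sum_{\Gamma\ni e}\pi(\Gamma)$, where $\pi$ is a distribution on $\mathcal P_\ell$. For $T>0$ let
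$$\Phi_\ell(T)=\min_{\ell\text{-flows }f}\ \sum_{e\in E}f_e\exp\Big(-\frac{D_\star\rho_eT}{f_e}\Big),\tag{1}$$
where terms with $f_e=0$ are zero. For $\varepsilon\in(0,1)$, the wake-up time $T_\ell(\varepsilon)$ is the solution of $\Phi_\ell(T)=\varepsilon$. It is infinite if $\mathcal P_\ell$ is empty.

Each term in (1) is convex and increasing in $f_e$. The function $\Phi_\ell$ decreases continuously and strictly from at least $1$ to $0$, so $T_\ell(\varepsilon)$ is well defined.

To interpret (1), divide time into periods of length $T$. A link that is on duty in a fraction $f_e$ of the periods can spend $\rho_eT/f_e$ samples in each of them. By Stein's lemma, these samples overlook a signal with probability roughly $\exp(-D_\star\rho_eT/f_e)$.

**Theorem 1 (Minimum delay under sampling constraints).** *For every $\delta\in(0,1)$ there is a constant $K$, depending only on $Q$ and $\delta$, such that the following holds for every network, all $(\rho_e)$, $A$ and $B$, and every $\varepsilon\in(0,1/K]$.*

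1. *Every $\gamma$-quiet protocol with sampling rates $(\rho_e)$, error $\varepsilon$ and integer delay $d\le A/K$ satisfies*
$$d\ge(1-\delta)\frac{D_\star}{D_\gamma}\,T_d(\varepsilon).$$
2. *Suppose $\mathcal P_\ell$ is nonempty, and let*
$$d=(1+\delta)\,T_\ell(\varepsilon)+K\big(\ell+B+\ln(A/\varepsilon)\big).$$
*If $A\ge K|E|d$, there is a deterministic $\delta$-quiet protocol with sampling rates $(\rho_e)$, error $\varepsilon$ and delay at most $d$.*

Let $d^*_\gamma$ be the least delay of a $\gamma$-quiet protocol with sampling rates $(\rho_e)$ and error $\varepsilon$.

**Corollary 1 (Order of the delay).** *Let*
$$d_0=\min_\ell\{\ell+T_\ell(\varepsilon)\}+B+\ln(A/\varepsilon).$$
*Fix $\gamma\in(0,\infty]$ and a bound $\Delta$ on the in-degree of $z$. There is $K=K(Q,\gamma,\Delta)$ such that $d_0/K\le d^*_\gamma\le Kd_0$ whenever $\varepsilon\le1/K$ and $A\ge K|E|d_0$.*

**Corollary 2 (Exact leading term).** *Consider any sequence of networks and parameters with $Q$ fixed and $\varepsilon\to0$. Let $L$ be the length of the longest simple path from $s$ to $z$, and let $T=T_L(\varepsilon)$. If $L+B+\ln(A/\varepsilon)=o(T)$ and $|E|T=o(A)$, then for every fixed $\gamma>0$,*
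$$\big(D_\star/D_\gamma-o(1)\big)T\le d^*_\gamma\le(1+o(1))T .$$

The two bounds meet as $\gamma\to0$. They meet for every $\gamma$ when $\bar D=D_\star$, as for the binary symmetric channel.

**Examples.** Consider a layered network with $n_i$ links from layer $i-1$ to layer $i$, for $1\le i\le L$. The first layer is $\{s\}$ and the last is $\{z\}$. Suppose that nodes in the same layer have equal in-degrees and equal out-degrees, and that $\rho_e=\rho$. By convexity the uniform flow is optimal, so
$$\Phi_L(T)=\sum_{i=1}^Le^{-D_\star\rho Tn_i}.$$

- For a line, $T_L=\ln(L/\varepsilon)/(D_\star\rho)$. Under the conditions of Corollary 1, the delay keeps its full-sampling order if and only if
$$\rho=\Omega\Big(\frac{\ln(L/\varepsilon)}{L+B+\ln(A/\varepsilon)}\Big).$$
Take $A=2^{\beta B}$ and let $\varepsilon\to0$ slowly. For $L=1$ this is the threshold $\omega(1/B)$ of [1]. For $L=B$ it is $\Omega((\ln B)/B)$.
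- For $k$ disjoint lines, $T_L=\ln(L/\varepsilon)/(kD_\star\rho)$.
- If $n_i\ge\ln(1+\min\{i,L+1-i\})$, then $T_L=O(\ln(1/\varepsilon)/\rho)$ uniformly in $L$. Such a network can have the same length and minimum cut as the line, so these two parameters do not determine the wake-up time.

**Radio networks.** In a radio network the graph is undirected, and each node has one input and one output. Given the inputs, the outputs are independent, and the output of $v$ has law $Q_x$. The *effective input* $x$ is a fixed function of the inputs of $v$ and its neighbors. If $v$ is idle and at most one neighbor is not idle, then $x$ is that neighbor's symbol, or $\star$ if there is none. In all other cases the function is arbitrary.

Sampling rates $\rho_v$ now belong to nodes. The sum in (1) runs over nodes $v\ne s$, and $f_v$ is the probability that the path visits $v$. Quietness counts the samples that $v$ takes while its effective input is not $\star$.

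**Theorem 2 (Radio networks).** *Theorem 1 and Corollaries 1 and 2 hold for radio networks, with $|V|$ in place of $|E|$ and with no restriction on degrees.*

## III. Sampling constrained relaying over a line

The achievability proof repeatedly activates one route. This section describes one such activation.

### A. Model

Nodes $0,\dots,L$ form a line, and link $i$ goes from node $i-1$ to node $i$. All nodes start at a known step. Node $0$ holds either a $B$-bit message or the value $\emptyset$, meaning that there is no message. After a fixed duration, node $L$ outputs a message or $\emptyset$.

### B. Results

The first result is the line case of [7]. We need two extra properties, silence for $\emptyset$ and a common rule for all relays, so we include a proof.

**Theorem 3 (Line, full sampling).** *There is $K_0=K_0(Q)$ with the following property. For all $L$, $B$ and $\varepsilon'\in(0,1)$ there are a source rule, a relay rule and a decision rule of duration $N_0\le K_0(L+B+\ln(1/\varepsilon'))$. On every line of at most $L$ links, they reproduce the value of node $0$ with probability at least $1-\varepsilon'$. The source rule for $\emptyset$ sends only $\star$.*

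**Theorem 4 (Line, sparse sampling).** *For every $\eta\in(0,1)$ there is $K_1=K_1(Q,\eta)$ with the following property. For all $L$, $B$, $\varepsilon'\in(0,1)$ and $v_1,\dots,v_L>0$, there is a deterministic protocol of duration at most $K_1(L+B+\ln(1/\varepsilon'))$ such that:*

1. *If node $0$ holds a message, the output is correct with probability at least $1-\varepsilon'-4\sum_ie^{-v_i}$.*
2. *If node $0$ holds $\emptyset$, it stays idle and the output is $\emptyset$ with probability at least $1-\varepsilon'$. On average, link $i$ is then sampled at most $(1+\eta)v_i/D_\star+K_1$ times and carries at most $\eta v_i/D_\star+K_1$ non-idle symbols.*

Thus each link pays essentially the Stein cost of its own miss probability. This cost does not depend on $L$, on $B$, or on the false-alarm probability $\varepsilon'$.

## IV. Proofs

### Standard tools

Let $a$ be an input with $D(Q_\star\|Q_a)=D_\star$. We use three known facts.

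*Stein's lemma.* Fix $\alpha>0$. There are tests on $b$ outputs that mistake $Q_\star$ for $Q_a$ with probability at most $\alpha$, and mistake $Q_a$ for $Q_\star$ with probability at most $e^{-b(D_\star-o(1))}$ as $b\to\infty$.

*Hoeffding's lemma.* If $|Z|\le c$, then $\mathbb Ee^{\theta Z}\le\exp(\theta\,\mathbb EZ+\theta^2c^2/2)$.

*Tree codes* [8]. There is a finite alphabet $\Sigma$ with the following property. For every $n$, the edges of the $4$-ary tree of depth $n$ can be labeled by $\Sigma$ so that two root paths of length $t$ that first differ at edge $r$ have different labels in at least half of the positions $r,\dots,t$.

### A. Proof of Theorem 3

**Protocol.** Represent the value of node $0$ by an infinite binary string $w$. For $\emptyset$ it is all zeros. For a message it is a one, followed by the $B$ bits, followed by zeros.

After round $r$, node $i$ holds a finite string $w_i(r)$, with $w_i(0)$ empty. We view strings as vertices of the binary tree. In each round a node makes one of four moves: append $0$, append $1$, delete the last bit if there is one, or stay. It encodes its sequence of moves by the tree code and sends the newest label.

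Node $0$ always appends the next bit of $w$. In round $r$, node $i\ge1$ finds the sequence of $r-1$ moves whose labels are closest in Hamming distance to those it has received. This gives an estimate of $w_{i-1}(r-1)$. The node moves one step toward that estimate, or stays if it is already there. After $n=\lceil2(L+B)+\ln(1/\varepsilon')\rceil$ rounds, the last node reads its output from the first $B+1$ bits of its string.

Since $Q_a\ne Q_\star$, labels can be sent by a block code of constant length with error probability at most $p$, for any constant $p>0$. One codeword can be taken to be all $\star$. By permuting $\Sigma$ separately at each depth, we assign this codeword to every edge of the path "append $0$ forever." The source rule for $\emptyset$ is then silent.

**Progress.** For a finite string $y$, let $\psi(y)$ be twice the length of its common prefix with $w$, minus $|y|$. Each vertex has exactly one neighbor where $\psi$ is larger by one, and $\psi$ is smaller by one at its other neighbors. Along a simple path, $\psi$ therefore never rises after it has fallen. So a step toward a target either raises $\psi$ or leaves it at least as large as at the target.

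Call $(i,r)$ *bad* if node $i$ decodes a wrong sequence of moves in round $r$. The lag $g_i(r)=r-\psi(w_i(r))$ satisfies $g_0(r)=g_i(0)=0$ and
$$g_i(r)\le\begin{cases}g_i(r-1)+2&\text{if }(i,r)\text{ is bad},\\ \max\{g_i(r-1),\,g_{i-1}(r-1)+1\}&\text{otherwise.}\end{cases}$$
An incorrect output requires a final lag of at least $n-B$. Trace the recursion back from the last node in round $n$. This produces one of at most $2^n$ sequences of pairs $(i,r)$, and that sequence contains at least $(n-B-L)/2\ge n/4$ bad pairs.

**Error probability.** Fix a node $i$ and a nonempty set $S$ of rounds, and condition on all the noise upstream of link $i$. If $(i,r)$ is bad, the tree code property gives an interval of rounds ending at $r-1$ in which at least a quarter of the labels were received wrongly.

Suppose all rounds in $S$ are bad. Choosing such intervals greedily from the right covers $S-1$ by disjoint intervals of some total length $k\ge|S|$. The intervals are determined by $S$ and their successive lengths, so there are at most $2^k$ choices. For small $p$, the probability that all of $S$ is bad is therefore at most
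$$\sum_{k\ge|S|}2^k\,2^kp^{k/4}\le(8p^{1/4})^{|S|}.$$
Because of the conditioning, these bounds multiply over nodes. A union bound over sequences and their subsets gives an error probability of at most $4^n(8p^{1/4})^{n/4}$. For a small enough absolute constant $p$, this is at most $e^{-n}\le\varepsilon'$. ∎

### B. Proof of Theorem 4

The protocol consists of a wake-up phase and a data phase. Let $\theta=\eta/20$ and define
$$n_j=2^j\lceil2/\theta\rceil,\qquad m_0=1,\qquad m_{j+1}=n_jm_j,\qquad l_j=2^jm_j .$$
Then $\sum_j1/n_j\le\theta$ and $l_{j+1}=2n_jl_j$.

**Slots.** In the wake-up phase, steps are grouped into slots of length $b$. In a slot, bit $1$ is sent as $a^b$ and bit $0$ as $\star^b$, and the receiver applies a Stein test. We represent the resulting binary channel by independent *faults*. Each pair (link, slot) is stuck at $1$, stuck at $0$, or transparent. The probabilities of the first two cases are the two error probabilities of the test.

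Node $0$ sends all ones if it has a message, and all zeros otherwise. Slots are numbered $1,2,\dots$ on each link, with time offsets specified below. We first describe and analyze a line that never sleeps.

**Relaying.** A *$j$-block* is a set of slots $(rm_j,(r+1)m_j]$. For a stream that is constant on $j$-blocks, let $\Psi_{j+1}$ set a $(j+1)$-block to $1$ if at least two of its $n_j$ sub-blocks equal $1$, and to $0$ otherwise. The *level* of relay $i$ is the largest $j$ such that $l_j$ divides $i$. A relay of level $j$ applies $\Psi_1,\dots,\Psi_j$, in this order, and forwards the result.

A *$j$-segment* is a set of links $(rl_j,(r+1)l_j]$. Its input is the stream sent by its first node. Its output is the stream at its last node after $\Psi_1,\dots,\Psi_j$. Both streams are constant on $j$-blocks. A *$j$-cell* is a $j$-segment together with a $j$-block.

A $(j+1)$-cell consists of $n_j$ rows, each a chain of $2n_j$ $j$-cells, followed by $\Psi_{j+1}$. By induction, the output bit of a cell is a nondecreasing function of its input bit, determined by the faults inside the cell. So every cell is stuck at $1$, stuck at $0$, or transparent.

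Let $\alpha_j$ and $\beta_j$ be $2n_j$ times the probabilities that a $j$-cell is stuck at $1$ and at $0$, respectively. A $(j+1)$-cell is stuck at $1$ only if two of its rows contain a cell stuck at $1$. It is stuck at $0$ only if $n_j-1$ of its rows contain a cell stuck at $0$. The rows are independent, so
$$\alpha_{j+1}\le2n_j^3\alpha_j^2,\qquad\beta_{j+1}\le4n_j^2\beta_j^{\,n_j-1}.$$

The first recursion gives $\alpha_j\le(c_1\alpha_0)^{2^j}$, where $\ln c_1=\sum_j2^{-j-1}\ln(2n_j^3)$. Since $\ln m_j=O(j^2)$, every small enough $\alpha_0$ ensures
$$\sum_jm_j\alpha_j\le\theta^2.\tag{2}$$

For $y_j=-m_j^{-1}\ln\beta_j$, the second recursion gives $y_{j+1}\ge(1-1/n_j)y_j-\ln(4n_j^2)/n_j$. If $y_0\ge0$, it follows that $y_j\ge(1-\theta)y_0-c_2$, where $c_2=\sum_j\ln(4n_j^2)/n_j$. By Stein's lemma we can fix $b$ and the test so that (2) holds, $y_0\ge(1-\theta)bD_\star$, and $\theta bD_\star\ge c_2+1$. Then
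$$\beta_j\le e^{-(\mu+1)m_j},\qquad\mu=(1-3\theta)bD_\star.\tag{3}$$

**Lemma 1.** *Consider the stream sent or received on any link of the line that never sleeps. Let $N(t)$ be the number of ones in its first $t$ slots.*

1. *Without a message, $N(t)\le Z_1+\dots+Z_t$ for all $t$, where the $Z_t\ge0$ are independent and $\mathbb EZ_t\le\theta^2$.*
2. *With a message, $\mathbb P(N(t)\le\theta t)\le e^{-\mu't}$, where $\mu'=(1-5\theta)bD_\star$.*

*Proof.* For link $i$, write $i-1=\sum_jr_jl_j$ with integers $0\le r_j<2n_j$. The first $i-1$ links split into $r_j$ segments of each level $j$, in decreasing order of level. Each of these $j$-segments ends at a node of level exactly $j$. So the stream sent on link $i$ is the stream of node $0$ passed through these segments. The received stream passes through one more $0$-segment.

In either case there are at most $2n_j$ segments of level $j$, and all their cells are independent. A bit can differ from the bit of node $0$ only if some cell covering its slot is stuck at the opposite value.

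For the first claim, let $Z_t$ be the total block length of the cells that are stuck at $1$ and whose block begins at slot $t$. Then (2) gives $\mathbb EZ_t\le\theta^2$.

For the second claim, at most $2n_jt$ cells of level $j$ meet the first $t$ slots. By independence and (3),
$$\mathbb Ee^{\mu(t-N(t))}\le\exp\Big(t\sum_j\beta_je^{\mu m_j}\Big)\le\exp\Big(t\sum_je^{-m_j}\Big)\le e^t.$$
Apply Markov's inequality and use $(1-\theta)\mu-1\ge\mu'$. ∎

**Sleeping.** Let $k_i=v_i/\mu'$. Each end of link $i$ counts the ones in its own stream. It switches off after the first slot $t$ such that
$$t\ge k_i+N(t)/\theta.\tag{4}$$
In words, it starts with $k_i$ slots of credit and earns $1/\theta$ more for each one. A transmitter that is off sends zeros. A receiver that is off takes no samples and records zeros. All relay operations and faults are monotone. Hence, for the same faults, every stream is pointwise at most the corresponding stream of the line that never sleeps.

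**Timing and data phase.** Let $J$ be the highest level of a relay, or $0$ if there is no relay, so that $m_J\le L$. Let $M$ be the least multiple of $m_J$ that is at least $N_0/\theta$. The wake-up phase uses $M$ slots on each link.

A relay of level $j$ starts its outgoing stream $m_j$ slots after its incoming stream, which makes its operation causal. These offsets add up to at most $\sum_jm_jL/l_j\le2L$. So the phase ends within $b(M+2L)$ steps.

The nodes then run the protocol of Theorem 3. Node $0$ takes part if it has a message. Any other node takes part if none of its link ends has switched off. A node that does not take part is silent and takes no samples. If it is node $L$, it outputs $\emptyset$. The total duration $b(M+2L)+N_0$ is of the required order.

**Analysis with a message.** If no stream of the line that never sleeps meets (4), the sleeping line behaves identically and every node takes part. By Lemma 1, a given end of link $i$ meets (4) with probability at most
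$$\sum_{t\ge k_i}e^{-\mu't}\le2e^{-v_i},$$
where we used $\mu'\ge\ln2$. A union bound over both ends of all links, together with Theorem 3, proves Claim 1.

**Analysis without a message.** Let $i$ be the last node that does not take part. Such a node exists because node $0$ does not. If $i=L$, the output is $\emptyset$. Otherwise node $i$ sends only $\star$, which is the source rule for $\emptyset$ on the line $i,\dots,L$. The noise in the data phase is independent of the wake-up phase. So the output is $\emptyset$ with probability at least $1-\varepsilon'$.

It remains to count samples and transmissions. Fix one end of a link $i$, take the $Z_t$ from Lemma 1, and let $\sigma$ be the first $t$ with $t\ge k_i+(Z_1+\dots+Z_t)/\theta$. By monotonicity, this end switches off after slot $\sigma$ at the latest.

The event $\{\sigma\ge t\}$ is independent of $Z_t$. Hence, for every $n$, the time $\sigma_n=\min\{\sigma,n\}$ satisfies
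$$\mathbb E\sigma_n-1\le k_i+\theta^{-1}\,\mathbb E\sum_{t\le\sigma_n}Z_t\le k_i+\theta\,\mathbb E\sigma_n .$$
It follows that
$$b\,\mathbb E\sigma\le\frac{b(k_i+1)}{1-\theta}\le\frac{v_i}{(1-6\theta)D_\star}+2b.\tag{5}$$
By the same independence, the stream contains at most $\theta^2\mathbb E\sigma$ ones on average. The mean number of steps that this end spends in the data phase is at most $N_0\mathbb P(\sigma>M)\le\theta\,\mathbb E\sigma$.

On average, a receiver therefore takes at most $(1+\theta)b\,\mathbb E\sigma$ samples, and a transmitter sends at most $2\theta b\,\mathbb E\sigma$ non-idle symbols. Claim 2 follows from (5) and $\theta=\eta/20$. ∎

### C. Discussion

The wake-up phase differs from the hierarchy of [9] in two ways. First, majority voting loses a constant factor in the miss exponent at every level. The rule "two out of $n_j$" loses only a factor $1-1/n_j$, so almost all of $D_\star$ survives however many levels there are.

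Second, rule (4) lets nodes sleep. It plays the role of the confirmation phases of [1], but it runs while the signal is being forwarded. False alarms do propagate, and (2) makes each slot of listening generate at most $\theta$ further slots on average.

### D. Proof of Theorem 1: Converse

Since behavior before $\nu$ is the same as under $\mathbb P_\infty$, every protocol with error $\varepsilon$ satisfies
$$\mathbb P_\infty\big(\tau\le(1-\eta)A\big)\le\varepsilon/\eta\qquad\text{for all }\eta\in(0,1).\tag{6}$$
Indeed, such a stop is an error whenever $\nu>(1-\eta)A$, which has probability at least $\eta$.

If $\mathcal P_d$ is empty, the message cannot affect the destination by step $\nu+d-1$. The success probability is then at most $A^{-1}\sum_t\mathbb P_\infty(t\le\tau<t+d)\le d/A$, which is too small. So $T=T_d(\varepsilon)$ is finite.

Let $\eta=\delta/10$, and take $K$ large enough that $d\le\eta A$ and $\varepsilon\le\eta^2$. Suppose, for a contradiction, that
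$$D_\gamma d<(1-10\eta)D_\star T.\tag{7}$$
We construct a law under which the message is hidden behind a random cut. We then show that this law is too close to the true one.

**1) Distances.** Let $f$ attain $\Phi_d(T)=\varepsilon$. Define
$$u_e=D_\star\rho_eT/f_e,\qquad\lambda_e=(1+u_e)e^{-u_e},$$
with $u_e=\infty$ and $\lambda_e=0$ if $f_e=0$. The vector $(\lambda_e)$ is the gradient of the objective in (1). Moving $f$ toward a single path cannot decrease the objective. So every path in $\mathcal P_d$ has length, with respect to $(\lambda_e)$, at least
$$\lambda:=\sum_ef_e\lambda_e=\varepsilon+D_\star T\sum_e\rho_ee^{-u_e}.\tag{8}$$

For $0\le j\le d$, let $h_j(v)$ be the least length of a walk from $s$ to $v$ with at most $j$ links, or $\infty$ if there is none. Then $h_j(v)$ is nonincreasing in $j$, $h_j(s)=0$, and $h_d(z)\ge\lambda$. For a link $e$ from $v$ to $v'$, we have $h_j(v')\le h_{j-1}(v)+\lambda_e$.

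**2) Cuts.** Let $A'=\lfloor(1-\eta)A\rfloor-d+1\ge(1-2\eta)A$, and let $\nu'$ be uniform on $\{1,\dots,A'\}$. Let $\mathbb P$ be the law under which message $1$ arrives at $\nu'$. Under $\mathbb P_\infty$, take $\nu'$ independent of everything else. Let $H$ consist of $\nu'$, the seed, and all samples taken before $\nu'$. It has the same law under $\mathbb P$ and $\mathbb P_\infty$. The miss event $\mathcal M=\{\tau\ge\nu'+d\}$ satisfies
$$\mathbb P(\mathcal M)\le\varepsilon A/A'\le2\varepsilon,\qquad\mathbb P_\infty(\mathcal M)\ge1-\eta,\tag{9}$$
where the second bound follows from (6).

For $i=(e,j)$ with $1\le j\le d$, let $X_i$ be the input of link $e$ at step $\nu'+j-1$. Let $O_i$ be its output if the link is sampled, and a blank otherwise. Order these indices by $j$, breaking ties in a fixed way. Let $q_i$ be the law of $O_i$ under $\mathbb P$ given $H$ and all earlier observations. It is a row of $Q$ or the point mass at the blank.

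Fix a level $\xi\in[0,\lambda)$. For a link $e$ from $v$ to $v'$, call $(e,j)$ *dark* if $h_j(v')>\xi$. Define the cut
$$C_\xi=\{(e,j):h_{j-1}(v)\le\xi<h_j(v')\}.$$
The levels $\xi$ for which $(e,j)\in C_\xi$ form an interval of length at most $\lambda_e$.

For dark $i$, let $p_i^\xi$ be the law of $O_i$ under $\mathbb P_\infty$ given $H$ and the earlier *dark* observations. The receiving node is not the source, and all its earlier observations are dark or part of $H$. So this conditioning determines whether $i$ is sampled. If it is sampled, $p_i^\xi$ is a mixture of rows of $Q$. Since $q_{\min}>0$, the law $p_i^\xi$ is defined on every possible history and has the same support as $q_i$.

Define a law $\mathbb R_\xi$ as follows. Draw $H$ as before. Then draw the $O_i$ in order, from $p_i^\xi$ if $i\in C_\xi$ and from $q_i$ otherwise. Its density with respect to $\mathbb P$ is
$$\Lambda_\xi=\exp\sum_{i\in C_\xi}Z_i^\xi,\qquad Z_i^\xi=\ln\frac{p_i^\xi(O_i)}{q_i(O_i)}.$$

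**Lemma 2.** *The joint law of $H$ and the dark observations is the same under $\mathbb R_\xi$ and $\mathbb P_\infty$. In particular, $\mathbb R_\xi(\mathcal M)\ge1-\eta$.*

*Proof.* It suffices to show that $q_i=p_i^\xi$ for every dark $i=(e,j)$ outside $C_\xi$. For such an index, the sending node $v$ has $h_{j-1}(v)>\xi$. So $v$ is not the source, and its observations at times $1,\dots,j-1$ are dark. Both the input and the sampling decision are thus functions of $H$ and earlier dark observations. These functions are the same with or without a message, which gives $q_i=p_i^\xi$.

Since $h_d(z)\ge\lambda>\xi$, all observations of the destination are dark. The last claim now follows from (9). ∎

**3) The load on a random cut.** For $i=(e,j)\in C_\xi$, let $c_i^\xi=0$ if $i$ is not sampled. Otherwise let
$$c_i^\xi=D_\star+(\bar D-D_\star)\,\mathbb P_\infty(X_i\ne\star\mid H,\text{ earlier dark observations}).$$
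By convexity of divergence, $D(p_i^\xi\|q_i)\le c_i^\xi$. By Lemma 2, $c_i^\xi$ has the same mean under $\mathbb R_\xi$ as under $\mathbb P_\infty$. The step $\nu'+j-1$ is uniform on $A'$ values in $\{1,\dots,A\}$. So Definition 2 bounds this mean by $D_\gamma\rho_eA/A'$.

From now on, draw $\xi$ uniformly from $[0,\lambda)$ and then draw the observations from $\mathbb R_\xi$. Call the joint law $\mathbb R$. Its marginal on $H$ and the observations has density $\Lambda=\lambda^{-1}\int_0^\lambda\Lambda_\zeta\,d\zeta$ with respect to $\mathbb P$. Define the load
$$U=\sum_{i=(e,j)\in C_\xi}\frac{c_i^\xi}{1+u_e}.$$
Each $(e,j)$ lies in $C_\xi$ with probability at most $\lambda_e/\lambda$. By (8) and (7),
$$\mathbb E_{\mathbb R}U\le\frac A{A'}\,\frac{D_\gamma d}{\lambda}\sum_e\rho_ee^{-u_e}\le\frac A{A'}\,\frac{D_\gamma d}{D_\star T}\le\frac{1-10\eta}{1-2\eta}\le(1-4\eta)^2 .$$
Markov's inequality gives
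$$\mathbb R(U\le1-4\eta)\ge4\eta.\tag{10}$$

**4) The likelihood ratio at each scale.** For integers $k\ge1$, let $F_k=\{(e,j)\in C_\xi:1+u_e\le k\}$. Then $\sum_{i\in F_k}c_i^\xi\le kU$.

Under $\mathbb R_\xi$, the conditional mean of $Z_i^\xi$ given the past is at most $c_i^\xi$. If $i$ is sampled, then $|Z_i^\xi|\le\ln(1/q_{\min})$ and $c_i^\xi\ge D_\star$. Otherwise both vanish. With $\theta=2\eta D_\star/\ln^2(1/q_{\min})$, repeated use of Hoeffding's lemma gives
$$\mathbb E_{\mathbb R_\xi}\exp\Big(\theta\sum_{i\in F_k}\big(Z_i^\xi-(1+\eta)c_i^\xi\big)\Big)\le1.$$
Choose $K_2$ so that $\sum_{k\ge1}e^{-\theta(\eta k+K_2)}\le\eta$. By Markov's inequality and a union bound, with $\mathbb R$-probability at least $1-\eta$,
$$\sum_{i\in F_k}Z_i^\xi\le(1+\eta)kU+\eta k+K_2\qquad\text{for all }k\ge1.\tag{11}$$

**5) Comparing two cuts.** Let $r_k=ke^{1-k}$, which decreases from $r_1=1$ to $0$. For $\zeta\ne\xi$, let $k(\zeta)$ be the least $k\ge1$ with $r_k\le|\zeta-\xi|$.

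If $(e,j)$ lies in both $C_\xi$ and $C_\zeta$, then $\lambda_e\ge|\zeta-\xi|\ge r_{k(\zeta)}$. This implies $1+u_e\le k(\zeta)$. Therefore
$$C_\xi\cap C_\zeta\subseteq F_{k(\zeta)}\subseteq C_\xi.\tag{12}$$
We claim that
$$M_\zeta=\Lambda_\zeta\exp\Big(-\sum_{i\in F_{k(\zeta)}}Z_i^\xi\Big)$$
has mean one under $\mathbb R_\xi$. It is a product with one factor for each index $i$.

- If $i\in F_{k(\zeta)}$, then $O_i$ is drawn from $p_i^\xi$, and the factor is $p_i^\zeta/p_i^\xi$ or $q_i/p_i^\xi$.
- If $i\in C_\zeta\setminus F_{k(\zeta)}$, then $i\notin C_\xi$ by (12). So $O_i$ is drawn from $q_i$, and the factor is $p_i^\zeta/q_i$.
- All other factors equal one.

Each factor has conditional mean one given the past, which proves the claim.

We have $\lambda\ge\varepsilon$ by (8), and $r_{k-1}\le3r_k$ for $k\ge2$. So the levels $\zeta$ with $k(\zeta)=k$ occupy a fraction at most
$$\min\{1,6r_k/\varepsilon\}\le(6r_k/\varepsilon)^{1-\eta}$$
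of $[0,\lambda)$. It follows that $W=\lambda^{-1}\int_0^\lambda e^{(1-2\eta)k(\zeta)}M_\zeta\,d\zeta$ satisfies
$$\mathbb E_{\mathbb R}W\le K_3\,\varepsilon^{\eta-1},\qquad K_3=\sum_{k\ge1}e^{(1-2\eta)k}(6r_k)^{1-\eta}<\infty .$$
Hence, with $\mathbb R$-probability at least $1-\eta$,
$$W\le K_3\,\varepsilon^{\eta-1}/\eta.\tag{13}$$

**6) The contradiction.** By Lemma 2 and (10), with $\mathbb R$-probability at least $4\eta-3\eta=\eta$, the event $\mathcal M$ occurs, $U\le1-4\eta$, and both (11) and (13) hold. In that case the right side of (11) is at most $(1-2\eta)k+K_2$, so
$$\Lambda\le e^{K_2}W\le K_4\,\varepsilon^{\eta-1},\qquad K_4=e^{K_2}K_3/\eta .$$
Changing measure and using (9),
$$\eta\le\mathbb R\big(\mathcal M,\ \Lambda\le K_4\varepsilon^{\eta-1}\big)\le K_4\,\varepsilon^{\eta-1}\,\mathbb P(\mathcal M)\le2K_4\,\varepsilon^\eta .$$
The constant $K_4$ depends only on $Q$ and $\delta$. So this inequality fails for $\varepsilon\le1/K$ once $K$ is large enough. ∎

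### E. Proof of Theorem 1: Achievability

Let $\eta=\delta/20$ and $T=T_\ell(\varepsilon)$. Let $f$ attain $\Phi_\ell(T)$, and put $u_e=D_\star\rho_eT/f_e$. By Carathéodory's theorem, $f$ arises from a distribution $\pi$ on at most $|E|+1$ paths of $\mathcal P_\ell$.

**Routes.** The mean of $\sum_{e\in\Gamma}e^{-u_e}$ under $\pi$ is $\varepsilon$. Discard the paths for which this sum exceeds $\varepsilon/\eta$. Discard also those with $\pi(\Gamma)<\eta/(|E|+1)$. The remaining paths have total mass at least $1-2\eta$.

Set $v_e=(1+\eta)u_e$. On every remaining path, $u_e\ge\ln(\eta/\varepsilon)$. So for $\varepsilon\le1/K$ with $K$ large,
$$\sum_{e\in\Gamma}e^{-v_e}\le(\varepsilon/\eta)^{1+\eta}\le\varepsilon/16,\qquad K_1\le\eta u_e/D_\star\quad(e\in\Gamma).\tag{14}$$

**Schedule.** Let $\varepsilon'=\varepsilon/(4A)$ and $N=\lceil K_1(\ell+B+\ln(1/\varepsilon'))\rceil$. Divide time into frames of length $F=\lceil(1+\delta)T\rceil+N$. Group the frames into cycles of $n=\lceil(|E|+1)/\eta^2\rceil$ frames. Assign a remaining path to each frame of a cycle, so that $\Gamma$ receives at most
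$$\Big\lceil\frac{n\pi(\Gamma)}{1-2\eta}\Big\rceil\le\frac{1+\eta}{1-2\eta}\,n\pi(\Gamma)$$
frames. This is possible because the left sides sum to at least $n$.

At the start of each frame, the assigned path runs the protocol of Theorem 4 with parameters $\eta$, $\varepsilon'$ and $(v_e)$. All other links are silent and unsampled. The source sends its message in the first frame that starts at or after $\nu$, and uses $\emptyset$ in earlier frames. The destination stops at its first output other than $\emptyset$.

**Error probability and delay.** At most $A$ frames start before $\nu$. By Theorem 4 and (14), the error probability is at most $A\varepsilon'+\varepsilon'+\varepsilon/4\le\varepsilon$. The delay is at most $F+N$, which is at most $d$ for large $K$.

**Sampling rates.** For large $K$, the condition $A\ge K|E|d$ gives $A\ge nF/\eta$. So at most $(1+\eta)A/(nF)$ cycles meet $\{1,\dots,A\}$. In each cycle, link $e$ is on duty in at most $(1+\eta)nf_e/(1-2\eta)$ frames. By Theorem 4 and (14), under $\mathbb P_\infty$ it is sampled at most $(1+\eta)^3u_e/D_\star$ times on average in each such frame.

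Since $f_eu_e/D_\star=\rho_eT$, its mean number of samples is at most
$$\frac{(1+\eta)^5}{1-2\eta}\,\frac TF\,\rho_eA\le\rho_eA .$$
In each frame on duty the link carries at most $3\eta u_e/D_\star$ non-idle symbols on average. The same count bounds their total by $3\eta\rho_eA\le\delta\rho_eA$. ∎

### F. Proofs of Corollaries 1 and 2

The upper bound of Corollary 1 is Claim 2 of Theorem 1, with $\delta=\min\{\gamma,1/2\}$ and the best $\ell$. By enlarging $K$, we may therefore assume that $d=d^*_\gamma$ is as small a fraction of $A$ as we need. Claim 1 with $\delta=1/2$ then gives
$$\min_\ell\{\ell+T_\ell(\varepsilon)\}\le d+T_d(\varepsilon)\le(1+2\bar D/D_\star)\,d .$$

For the other terms of $d_0$, let $\mathcal E_{m,t}=\{t\le\tau<t+d,\ \hat m=m\}$. The destination takes at most $\Delta d$ samples in these $d$ steps. Given the seed and the history before $t$, every possible outcome of these samples has $\mathbb P_\infty$-probability at least $q_{\min}^{\Delta d}$. Hence
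$$\mathbb P_\infty(\mathcal E_{m,t})\ge q_{\min}^{\Delta d}\,\mathbb P_m(\mathcal E_{m,t}\mid\nu=t).$$
Sum over all $m$ and all $t\le A/2$. Using $d\le A/4$ and (6) with $\eta=1/4$, we get
$$4\varepsilon d\ge q_{\min}^{\Delta d}\,2^B\big(\lfloor A/2\rfloor-\varepsilon A\big)\ge q_{\min}^{\Delta d}\,2^BA/4 .$$
Taking logarithms gives $B+\ln(A/\varepsilon)=O(\Delta d)$. This proves Corollary 1.

For Corollary 2, apply Claim 2 with $\ell=L$ and an arbitrarily small fixed $\delta\le\gamma$. This gives the upper bound and shows that $d^*_\gamma=o(A)$. Claim 1 then gives the lower bound, since $T_d(\varepsilon)\ge T_L(\varepsilon)$ for every $d$. ∎

### G. Proof of Theorem 2

**Converse.** Attach $u_v$ and $\lambda_v$ to the nodes $v\ne s$, and put $\lambda_s=0$. The length of a walk is the sum of $\lambda_v$ over the nodes it enters. Index observations by $(v,j)$, and let $X_{(v,j)}$ be the effective input. Call $(v,j)$ dark if $h_j(v)>\xi$. Put it in $C_\xi$ if, in addition, some neighbor $v'$ has $h_{j-1}(v')\le\xi$.

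The levels for which $(v,j)\in C_\xi$ again form an interval of length at most $\lambda_v$. If $(v,j)$ is dark and outside $C_\xi$, then $h_{j-1}>\xi$ at $v$ and at all its neighbors. Its effective input is therefore determined by $H$ and earlier dark observations, so Lemma 2 holds. The rest of Section IV-D is unchanged, since it counts non-idle inputs only when they are sampled. Section IV-F applies with $\Delta=1$, because the destination has one output.

**Achievability.** Replace each path of an optimal flow by a shortest path from $s$ to $z$ in the subgraph induced by its nodes. This increases no path length and no $f_v$, so the flow remains optimal. Every path is now chordless.

Simulate one step of the line protocol by three steps. The $i$-th node of the path transmits only in step $i\bmod3$, and its successor samples only in that step. Nodes off the path are idle. Whenever a node samples, it is idle and so are all its neighbors except possibly its predecessor. The path is thus exactly the line of Section III. Section IV-E applies with the duration tripled and the numbers of samples unchanged. ∎

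## V. Conclusion

For networks with one source, one destination, a common clock and a channel with positive transition probabilities, the delay caused by sleeping is determined by the flow problem (1). Alternating between single routes attains this delay. In the regime of Corollary 2, flooding, combining evidence and feedback cannot improve its leading term as $\gamma\to0$.

The terms due to propagation, message size and false alarms are determined here only up to constant factors. For one link, [1] gives the exact delay at each achievable rate per unit cost, and we have not extended that part of its result to networks. Several sources sharing one sleep schedule, and networks without a common clock, are also not covered.
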